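\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}
\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
\newenvironment{proof}{{\bf Proof:}}{\qquad \hspace*{\fill} $\Box$}

\newcommand{\inner}{\operatorname{int}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Control sets of hyperbolic single-input linear systems on $\R^n$. Periodic orbits with few switchings.}
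\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the hyperbolic linear control systems on $\R^n$ with one bounded input that satisfy the Kalman rank condition and whose eigenvalues $\lambda+\rmi\mu$ obey $|\mu|\leq Q|\lambda|$. We ask for the largest homothetic copy of the control set that lies in the closed convex hull of the periodic orbits with at most $k\geq2$ switchings per period. On the plane this is the whole control set. For $n\geq 3$ and $Q\geq 1$, we prove that the worst ratio is $1-\exp\left(-\Theta\left(\frac{k+Q}{nQ}\right)\right)$, with absolute constants. For real eigenvalues we compute the worst ratio exactly.
\end{abstract}

\section{Introduction}

Fix a real $n\times n$ matrix $A$, a vector $\eta\in\R^n$ and an interval $\Omega=[u^-,u^+]$ with $u^-<u^+$. These data define the linear control system (LCS)
\begin{flalign*}
&&\dot{v}=Av+u\eta,\;\;\;\;u\in\Omega.&&\hspace{-1cm}\left(\Sigma_{\R^n}\right)
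\end{flalign*}
We always assume that $A$ is hyperbolic and that $(A,\eta)$ satisfies the Kalman rank condition. There is then exactly one control set $D$ with nonempty interior, and its closure is a centrally symmetric convex body. Homotheties are taken from its center.

Ayala, Da Silva and Mamani \cite{ADM} proved that, for $n=2$ and complex eigenvalues, $\overline D$ is the region enclosed by one periodic orbit. The control of this orbit switches twice per period, however weak the damping is. The planar real case is treated in \cite{ADR}, and an earlier description of null controllable regions by extremal trajectories is given in \cite{HLQ}. This paper determines how much of the theorem of \cite{ADM} can hold in higher dimensions.

We weaken its conclusion in three ways. We allow $k$ switchings instead of two. We use the closed convex hull $\PC_k$ of all the resulting periodic orbits instead of a single orbit. Finally, we only ask that $\kappa\overline D\subset\PC_k$ for some ratio $\kappa\leq 1$. Let $\kappa(n,k,Q)$ be the largest ratio that works for every system on $\R^n$ whose eigenvalues $\lambda+\rmi\mu$ satisfy $|\mu|\leq Q|\lambda|$. Our main result, Theorem \ref{main}, gives an absolute constant $c>0$ such that
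$$1-\exp\left(-c\,\frac{k+Q}{nQ}\right)\leq\kappa(n,k,Q)\leq 1-\exp\left(-16\,\frac{k+Q}{nQ}\right)$$
for all $n\geq3$, $k\geq2$ and $Q\geq1$. In particular, if the damping is not restricted, no fixed number of switchings guarantees a ratio of larger order than $1/n$.

Theorem \ref{two} removes the convex hull. For $Q\geq 1$ and $0<\delta\leq 1/2$, any two points of $(1-\delta)\overline D$ lie on a common periodic orbit with $O(nQ\log(1/\delta))$ switchings per period. This order is optimal for $n\geq3$ and small $\delta$.

The classical estimates for the number of switchings count the zeros of an exponential polynomial. They give $n-1$ for real eigenvalues, which is Feldbaum's theorem \cite{Feldbaum}, and $O(n+T\max|\mu|)$ on a time interval of length $T$ in general (see \cite{Voorhoeve}, and \cite{DOM} for the asymptotics of a fixed system). To get near $\partial D$ one needs $T$ at least of order $1/\min|\lambda|$, so the second estimate grows with the ratio between the fastest and the slowest time scale. Ours does not depend on that ratio.

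The closest earlier inequality is the comparison of the peak gain with the $H^\infty$ norm in \cite{BD} (see also \cite{GCP}). It yields the ratio $1/(2n)$ for $k=2$, and we include it as Lemma \ref{BoydDoyle}. Our examples borrow the device of widely separated time scales from the same circle of ideas. Responses to square waves are studied in \cite{CF}, and gains for inputs of a prescribed period in \cite{PGH}. We do not know of an earlier sharp estimate in terms of the number of switchings for complex eigenvalues.

Section 2 contains the analytic work, mainly in Propositions \ref{approx} and \ref{example}. Section 3 applies it to control sets, and Section 4 discusses the limiting regimes.

\bigskip

{\bf Notations:} We write $\|h\|$ for the $L^1$ norm. A piecewise constant function has finitely many jumps, or switchings, on each bounded interval, and its values at isolated points are ignored. It is bang-bang if it only takes the values $\pm1$. We denote by $\UC_k$ the set of periodic piecewise constant functions $\R\to[-1,1]$, of arbitrary period, with at most $k$ jumps per period.

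\section{Oscillation properties of sums of spirals}

In this section we measure how well a control with few jumps can follow the sign of an exponential polynomial.

\begin{definition}
For $Q\geq0$, let $\EC(n,Q)$ be the set of real functions $h$ on $(0,\infty)$ that solve an equation
$$\left(\tfrac{d}{dt}+s_1\right)\cdots\left(\tfrac{d}{dt}+s_n\right)h=0,\qquad \re s_j>0,\quad|\im s_j|\leq Q\re s_j,$$
with real coefficients. We extend them by zero to $\R$. Let $\HC(n,Q)$ be the set of functions $h_1(t)+h_2(-t)$ with $h_i\in\EC(n_i,Q)$ and $n_1+n_2=n$, where $\EC(0,Q)=\{0\}$. For a real $h\in L^1(\R)$ put
$$S_k(h):=\sup_{{\bf u}\in\UC_k}\int_\R h(t){\bf u}(t)\,dt.$$
\end{definition}

\begin{remark}
\label{layer}
Every function ${\bf u}$ with values in $[-1,1]$ satisfies
\begin{equation}
\label{cake}
{\bf u}=\frac12\int_{-1}^1\sgn({\bf u}-y)\,dy.
\end{equation}
Hence $S_k$ can be computed with bang-bang controls only. These have an even number of jumps per period, and so at most $2\lfloor k/2\rfloor$.
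\end{remark}

\begin{lemma}
\label{thin}
If $2\leq k\leq K$, then $S_k(h)\geq\dfrac{\lfloor k/2\rfloor}{\lfloor K/2\rfloor}\,S_K(h)$.
\end{lemma}

\begin{proof}
Let $j=\lfloor k/2\rfloor$, and let ${\bf u}$ be bang-bang with $2m\leq K$ jumps per period. If $m\leq j$, then ${\bf u}\in\UC_k$. Otherwise, choose $j$ of the $m$ arcs of the period circle on which ${\bf u}=1$, and consider the control equal to $1$ on them and to $-1$ elsewhere. It belongs to $\UC_k$, and its average over all choices is $-1+\frac jm({\bf u}+1)$. The same construction with opposite signs gives $1+\frac jm({\bf u}-1)$. The mean of the two is $\frac jm{\bf u}$, which is therefore a convex combination of elements of $\UC_k$.
\end{proof}

\medskip

The next lemma is the inequality of \cite{BD,GCP} in our notation.

\begin{lemma}
\label{BoydDoyle}
For every $Q\geq0$ and $h\in\HC(n,Q)$ we have $\|h\|\leq 2n\,S_2(h)$.
\end{lemma}

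\begin{proof}
Applying (\ref{cake}) to the functions $\cos(\omega t+\phi)$ shows that the Fourier transform of $h$ is bounded by $S_2(h)$. The operator on $L^2(0,\infty)$ with kernel $h(t+s)=h_1(t+s)$ is, up to a reflection, a corner of the convolution by $h$. Its norm is thus at most $S_2(h)$, and its rank is at most $n_1$. Its singular value decomposition gives
$$h_1(t+s)=\sum_{i\leq n_1}\sigma_if_i(t)g_i(s),\qquad 0\leq\sigma_i\leq S_2(h),$$
with continuous $f_i,g_i$ of unit $L^2$ norm. Setting $s=t$ and using the Cauchy--Schwarz inequality, we get $\|h_1\|\leq2n_1S_2(h)$. The same argument applies to $h_2$.
\end{proof}

\medskip

The following proposition is the main estimate of the paper. It makes no assumption on the moduli, the spacing or the multiplicities of the $s_j$.

\begin{proposition}
\label{approx}
There is an absolute constant $C_0\geq 1$ with the following property. For $n,Q,L\geq1$ and $h\in\HC(n,Q)$, there is a compactly supported piecewise constant function ${\bf u}:\R\to\{-1,0,1\}$, with at most $C_0nQL$ jumps, such that
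$$\int_\R h\,{\bf u}\,dt\geq\left(1-\rme^{-L}\right)\|h\|.$$
\end{proposition}

\begin{proof}
The two half-lines can be treated separately, at the cost of one jump at the origin. We therefore assume that $h\in\EC(n,Q)$. We will approximate $th(t)$ by a piecewise polynomial, with an error that is controlled at each time scale by the mass of $h$ near that scale.

Put $q:=\sqrt{1+Q^2}$ and $\lambda_j:=\re s_j$, so that $\lambda_j\geq|s_j|/q$. Define $l_j\in\Z$ by $2^{l_j-1}<|s_j|\leq2^{l_j}$. For $l\in\Z$ let
$$N_l:=\sum_{j=1}^n2^{-|l-l_j|/2},\qquad M_l:=\int_0^\infty|h(t)|\min\left\{\frac{2^lt}{q},\frac{q}{2^lt}\right\}dt.$$
Summing geometric series,
\begin{equation}
\label{sums}
\sum_{l\in\Z}N_l\leq6n\qquad\mbox{and}\qquad\sum_{l\in\Z}M_l\leq4\|h\|.
\end{equation}
The function
$$\Phi(z):=\int_0^\infty th(t)\rme^{zt}dt,\qquad\re z\leq 0,$$
extends to a rational function that vanishes at infinity. Its poles are among the $s_j$, and a number that occurs $d$ times in this list is a pole of order at most $d+1\leq2d$. Moreover, $-th(t)$ is the sum of the residues of $\Phi(z)\rme^{-zt}$.

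Let $\Delta_j$ be the open disc with center $s_j$ and radius $\lambda_j/2$, and put
$$B_l:=\left\{z;\;2^{l-2}\leq|z|\leq2^{l+1}\right\}\setminus\bigcup_{j}\Delta_j.$$
Choose $\theta\in(0,\pi/4]$ with $\tan\theta=1/Q$, and consider the sector
$$V:=\{z\neq0;\;|\arg z|<\pi/2+\theta\}.$$
Outside $V$ we have $\re z\leq-|z|/q$. With $\beta:=\pi/(\pi+2\theta)\geq 2/3$, the function
$$b_j(z):=\frac{z^\beta-s_j^\beta}{z^\beta+\overline{s_j}^{\,\beta}}$$
maps $V$ conformally onto the unit disc and vanishes at $s_j$.

\begin{itemize}
\item[\bf Step 1:] For $z\in B_l\cap V$ it holds that $\log(1/|b_j(z)|)\leq12\cdot2^{-|l-l_j|/2}$.

Suppose first that $|l-l_j|\geq5$. The smaller of $|z/s_j|$ and $|s_j/z|$ is at most $4\cdot2^{-|l-l_j|}\leq1/8$. Its $\beta$-th power $y$ thus satisfies $y\leq2\cdot2^{-|l-l_j|/2}<0.36$, and
$$\log\frac1{|b_j(z)|}\leq\log\frac{1+y}{1-y}\leq3y.$$

Suppose now that $|l-l_j|\leq4$. The point $-|\im s_j|/Q+\rmi\im s_j$ lies on $\partial V$, so $s_j$ is at distance at most $2\lambda_j$ from $\partial V$. By Koebe's one-quarter and growth theorems \cite[Chapter 2]{Duren}, a conformal map $f$ of the unit disc onto $V$ satisfies
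$$|f(w)-f(0)|\leq4\operatorname{dist}(f(0),\partial V)\,\frac{|w|}{(1-|w|)^2}.$$
Take $f=b_j^{-1}$ and $w=b_j(z)$. Since $|z-s_j|\geq\lambda_j/2$, we get $|w|/(1-|w|)^2\geq1/16$, and hence $|w|\geq1/18$. The claim follows because $\log18<3$.

\item[\bf Step 2:] For $z\in B_l$ it holds that $|\Phi(z)|\leq E_l:=50\,q\,2^{-l}M_l\,\rme^{24N_l}$.

For $x,\rho>0$ we have $x\rme^{-\rho x}\leq\min\{x,1/x\}\max\{1,\rho^{-2}\}$. With $x=2^lt/q$ and $\rho=2^{-l}|z|$, this gives
\begin{equation}
\label{outside}
|\Phi(z)|\leq q\,2^{-l}M_l\max\left\{1,\frac{4^l}{|z|^2}\right\}\qquad\mbox{for } z\notin V,\;z\neq0.
\end{equation}
This proves the claim on $B_l\setminus V$. Next, the function
$$\Psi(z):=\Phi(z)\left(\frac{z}{z+2^l}\right)^2\prod_{j=1}^nb_j(z)^2$$
is holomorphic in $V$, is continuous on $\overline V$ and tends to zero at infinity. On $\partial V$ we have $|z+2^l|^2\geq\frac12\max\{|z|^2,4^l\}$, because $\theta\leq\pi/4$. By (\ref{outside}), $|\Psi|\leq2q2^{-l}M_l$ on $\partial V$, and by the maximum principle the same bound holds in $V$. For $z\in B_l\cap V$ we have $|z+2^l|\leq5|z|$, and Step 1 gives $\prod_j|b_j(z)|^{-2}\leq\rme^{24N_l}$. The claim follows.

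\item[\bf Step 3:] Construction of the approximation.

Let $\Lambda:=\{l_1,\ldots,l_n\}$. For $l\in\Lambda$ define
$$K_l:=4(24N_l+L+8),\qquad t_l:=q\,2^{-l}K_l,\qquad d_l:=\lceil18qK_l\rceil,$$
$$I_l:=\{t\in(0,t_l);\;t\geq t_{l'}\mbox{ for all }l'\in\Lambda\mbox{ with }l'>l\}.$$
The $I_l$ are intervals, possibly empty, and they partition $(0,t_*)$, where $t_*:=\max_{l\in\Lambda}t_l$.

Fix $l\in\Lambda$ and let $U_l$ be the union of the disc $\{|z|<2^{l+1}\}$ with all the $\Delta_j$. By the residue theorem,
$$th(t)=-\frac1{2\pi\rmi}\int_{\partial U_l}\Phi(z)\rme^{-zt}dz.$$
On $\overline{\Delta_j}$ we have $2^{l_j-2}<|z|<2^{l_j+1}$. The oriented boundary $\partial U_l$ therefore consists of a finite union $\gamma_l\subset B_l$ of arcs of the circle $|z|=2^{l+1}$, and of arcs of the circles $\partial\Delta_j$ with $l_j>l$. The latter lie in $B_{l_j}$ and in the half-plane $\re z\geq\lambda_j/2$. For $t\in I_l$, Step 2 bounds their total contribution by
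$$R(t):=\sum_{j;\;t_{l_j}\leq t}\frac{\lambda_j}2\,E_{l_j}\rme^{-\lambda_jt/2}.$$
Integrating over the boundary of $\bigcup_j\Delta_j$ instead, we also obtain $|th(t)|\leq R(t)$ for $t\geq t_*$.

Let $T_l$ be the Taylor polynomial of $\rme^{-w}$ at zero of degree $d_l-1$, and put $X:=2^{l+1}t_l=2qK_l$. Since $d_l\geq9X$, for $|w|\leq X$ we have
$$|\rme^{-w}-T_l(w)|\leq\frac{|w|}X\left(\frac{\rme X}{d_l}\right)^{d_l}\rme^X\leq\frac{|w|}X\,\rme^{-8X}.$$
Consequently, the real polynomial
$$p_l(t):=-\re\left(\frac1{2\pi\rmi}\int_{\gamma_l}\Phi(z)T_l(zt)\,dz\right)$$
has degree less than $d_l$ and satisfies
\begin{equation}
\label{error}
|th(t)-p_l(t)|\leq R(t)+2^{l+1}E_l\,\frac t{t_l}\,\rme^{-16qK_l},\qquad t\in I_l.
\end{equation}
Define $\tilde h(t):=p_l(t)/t$ on $I_l$, and $\tilde h:=0$ outside $(0,t_*)$.

\item[\bf Step 4:] It holds that $\|h-\tilde h\|\leq\frac12\rme^{-L}\|h\|$.

We have $\lambda_jt_{l_j}\geq K_{l_j}/2$, and at most $N_l\leq K_l$ indices $j$ satisfy $l_j=l$. Hence
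$$\int_0^\infty R(t)\frac{dt}t\leq\sum_{j=1}^n\frac{E_{l_j}}{t_{l_j}}\,\rme^{-K_{l_j}/4}\leq50\sum_{l\in\Lambda}M_l\,\rme^{24N_l-K_l/4}.$$
The integral of the last term of (\ref{error}) over $(0,t_l)$, with respect to $dt/t$, equals
$$100\,qM_l\,\rme^{24N_l-16qK_l}\leq100\,M_l\,\rme^{24N_l-K_l/4}.$$
Since $24N_l-K_l/4=-L-8$, it follows from (\ref{sums}) that
$$\|h-\tilde h\|\leq600\,\rme^{-L-8}\|h\|\leq\tfrac12\rme^{-L}\|h\|.$$
\end{itemize}

Finally, let ${\bf u}:=\sgn\tilde h$. By Step 4,
$$\int h\,{\bf u}\,dt\geq\|\tilde h\|-\|h-\tilde h\|\geq\|h\|-2\|h-\tilde h\|\geq(1-\rme^{-L})\|h\|.$$
By (\ref{sums}), the number of jumps of ${\bf u}$ in $(0,\infty)$ is at most
$$\sum_{l\in\Lambda}d_l\leq19q\sum_{l\in\Lambda}K_l\leq76\,q\,n\,(152+L).$$
Since $q\leq\sqrt2Q$ and $L\geq1$, this is at most an absolute multiple of $nQL$.
\end{proof}

\medskip

We now turn to the examples. Their building block is one coordinate of a planar spiral. For $Q\geq1$ put
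$$r:=\rme^{-\pi/Q},\qquad w(t):=\rme^{-t/Q}\sin t,\qquad g:=\frac{w'}{\|w'\|}\qquad\mbox{on }(0,\infty).$$
Then $g\in\EC(2,Q)$, $\|g\|=1$ and $\int g\,dt=0$. The number $r$ is the contraction over half a turn, which also generates the geometric series in \cite{ADM}.

\begin{lemma}
\label{spiral}
If ${\bf u}$ is bang-bang with at most $j$ jumps in $(0,\infty)$, then $\int g\,{\bf u}\,dt\leq1-r^j$. Moreover, $|g(t)|\leq\frac4Q\rme^{-t/Q}$.
\end{lemma}

\begin{proof}
On $J_i:=[i\pi,(i+1)\pi)$ the function $w$ has constant sign, and $|w|$ is unimodal with maximum $ar^i$, for some $a>0$ independent of $i$. Thus $\|w'\|=2a/(1-r)$. If $\tau_1<\tau_2<\cdots$ are the jumps of ${\bf u}$, then
$$\int w'{\bf u}\,dt=\pm2\sum_\nu(-1)^\nu w(\tau_\nu).$$
For $y>0$, the indices $\nu$ with $\tau_\nu\in J_i$ and $|w(\tau_\nu)|>y$ are consecutive, so their signs $(-1)^\nu$ add up to $0$ or $\pm1$. Integrating in $y$, we see that the jumps in $J_i$ contribute at most $ar^i$ to the absolute value of the sum. At most $j$ of the $J_i$ contain a jump. Hence $\int w'{\bf u}\,dt\leq2a(1-r^j)/(1-r)$, which is the first claim.

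For the second, note that $g$ is a multiple of $\rme^{-t/Q}\cos(t+\phi)$ for some $\phi$. The norm of this function is at least
$$\int_0^\infty\rme^{-t/Q}\cos^2(t+\phi)\,dt\geq\frac Q2-\frac14\geq\frac Q4.$$
\end{proof}

\medskip

A periodic control can resonate with one spiral simply by repeating itself. The next result shows that it has to pay in switchings for each further spiral on a different time scale.

\begin{proposition}
\label{example}
Let $Q\geq1$, $k\geq2$ and $m=\lfloor n/2\rfloor$. The infimum of $S_k(h)/\|h\|$ over the nonzero $h\in\EC(n,Q)$ is at most
\begin{itemize}
\item[(a)] $1-\left(1-\frac1m\right)r^{k/(m-1)}$ if $n\geq4$;
\item[(b)] $1-\frac1{64}r^k$ if $n=3$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) For $0<\varepsilon<1$ consider
$$h_\varepsilon(t):=\sum_{j=1}^m\varepsilon^jg(\varepsilon^jt)\in\EC(2m,Q)\subset\EC(n,Q).$$
As $\varepsilon\to0$, the mass of the $j$-th term concentrates on $(\varepsilon^{-j+1/2},\varepsilon^{-j-1/2})$. These intervals are disjoint, so $\|h_\varepsilon\|\to m$.

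Take a sequence $\varepsilon\to0$ and bang-bang controls ${\bf u}_\varepsilon$, with at most $k$ jumps per period $T_\varepsilon$, such that
$$S_k(h_\varepsilon)-\varepsilon\leq\int h_\varepsilon{\bf u}_\varepsilon\,dt=\sum_{j=1}^m\int_0^\infty g(t)\,{\bf u}_\varepsilon(\varepsilon^{-j}t)\,dt.$$
After passing to a subsequence, the value ${\bf u}_\varepsilon(0+)$ and the number of jumps $\tau_{i,\varepsilon}$ in $(0,T_\varepsilon]$ do not depend on $\varepsilon$, and all the quantities $\varepsilon^jT_\varepsilon$ and $\varepsilon^j\tau_{i,\varepsilon}$ converge in $[0,\infty]$. Let $k_j$ be the number of indices $i$ for which $\varepsilon^j\tau_{i,\varepsilon}$ has a limit in $(0,\infty)$. Each $i$ is counted for at most one $j$, so $\sum_jk_j\leq k$. In the same way, there is an index $j_0$ such that $\varepsilon^jT_\varepsilon$ tends to $0$ or to $\infty$ for every $j\neq j_0$.

If $\varepsilon^jT_\varepsilon\to0$, the difference between ${\bf u}_\varepsilon(\varepsilon^{-j}\cdot)$ and its mean value tends to zero in the weak$^*$ sense. Since $\int g\,dt=0$, the $j$-th integral tends to $0$. If $\varepsilon^jT_\varepsilon\to\infty$, then ${\bf u}_\varepsilon(\varepsilon^{-j}\cdot)$ converges almost everywhere on $(0,\infty)$ to a bang-bang function with at most $k_j$ jumps, and Lemma \ref{spiral} applies. In both cases the limit of the $j$-th integral is at most $1-r^{k_j}$. The integral with $j=j_0$ is at most $1$. By convexity, along the subsequence,
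$$\limsup S_k(h_\varepsilon)\leq m-\sum_{j\neq j_0}r^{k_j}\leq m-(m-1)r^{k/(m-1)}.$$

(b) Now let $h_\varepsilon(t):=g(t)+\varepsilon\rme^{-\varepsilon t}$ for $t>0$, so that $\|h_\varepsilon\|\to2$. Put $T_0:=\pi k+3Q$. Let ${\bf u}$ be bang-bang, with at most $k$ jumps per period $T$ and with mean value $a$. Each of the two terms of $h_\varepsilon$ contributes at most $1$ to $\int h_\varepsilon{\bf u}\,dt$.

If $T\geq T_0$, compare ${\bf u}$ with the function that agrees with it on $(0,T)$ and has no later jump. By Lemma \ref{spiral},
$$\int g\,{\bf u}\,dt\leq1-r^k+8\rme^{-T/Q}\leq1-\tfrac12r^k.$$
If $T<T_0$, we use $\int g\,dt=0$ and the inequality $y/(1-\rme^{-y})\leq1+y$ to get
$$\int g\,{\bf u}\,dt\leq\int|g|(1-{\bf u})\,dt\leq\frac{4T(1-a)}{Q(1-\rme^{-T/Q})}\leq4\left(1+\frac{T_0}Q\right)(1-a)\leq\frac{16(1-a)}{r^{k}}.$$
So either $\int g\,{\bf u}\,dt\leq1/2$ or $a\leq1-r^k/32$. Also, an integration by parts gives $\int_0^\infty\varepsilon\rme^{-\varepsilon t}{\bf u}\,dt\leq a+2\varepsilon T_0$. In every case,
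$$\int h_\varepsilon{\bf u}\,dt\leq2-\frac{r^k}{32}+2\varepsilon T_0,$$
and (b) follows by letting $\varepsilon\to0$.
\end{proof}

\section{Linear control systems on $\R^n$}

As in \cite{ADM}, the controls of $\Sigma_{\R^n}$ are the piecewise constant functions with values in $\Omega$. We write $\OC^+(v)$ for the set of points that can be reached from $v$, and $\OC^-(v)$ for the set of points from which $v$ can be reached.

\begin{definition}
A {\it control set} is a set $D\subset\R^n$ that is maximal with the following two properties:
\begin{itemize}
\item[(a)] from each point of $D$ starts a trajectory that stays in $D$ for all positive times;
\item[(b)] $D\subset\overline{\OC^+(v)}$ whenever $v\in D$.
\end{itemize}
\end{definition}

Let $u_0$ be the midpoint of $\Omega$. Since $A$ is invertible, we can move the origin to the equilibrium $-u_0A^{-1}\eta$ and rescale $\eta$. We may therefore assume that $\Omega=[-1,1]$, whether or not the original range contains zero. By the Kalman condition, $\OC^+(0)$ and $\OC^-(0)$ are neighborhoods of the origin, and there is a unique control set $D$ with nonempty interior, which contains the origin (see \cite[Example 3.2.16]{CK}).

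\subsection{The control set and the periodic orbits}

Write $\eta=\eta_s+\eta_u$ according to the stable and unstable subspaces of $A$, and put
$$G(t):=\left\{\begin{array}{rl}\rme^{tA}\eta_s,&t>0,\\-\rme^{tA}\eta_u,&t<0,\end{array}\right.\qquad\quad h_p(t):=\langle p,G(t)\rangle,\quad p\in\R^n.$$
Each control ${\bf u}$ has exactly one solution that is bounded on $\R$, namely
$$v_{\bf u}(t)=\int_\R G(s){\bf u}(t-s)\,ds.$$
If ${\bf u}$ is periodic, so is $v_{\bf u}$, and we call its image the periodic orbit of ${\bf u}$.

\begin{definition}
Let $\PC_k$ be the closed convex hull of the periodic orbits of all the controls in $\UC_k$, and put
$$\kappa_k(A,\eta):=\max\left\{\kappa\geq0;\;\kappa\overline D\subset\PC_k\right\}.$$
We say that the system is {\it of type $Q$} if $A$ is hyperbolic, the Kalman condition holds and all the eigenvalues $\lambda+\rmi\mu$ of $A$ satisfy $|\mu|\leq Q|\lambda|$. We denote by $\kappa(n,k,Q)$ the infimum of $\kappa_k(A,\eta)$ over the systems of type $Q$ on $\R^n$.
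\end{definition}

\begin{lemma}
\label{support}
The sets $\overline D$ and $\PC_k$ are compact and convex, with support functions $p\mapsto\|h_p\|$ and $p\mapsto S_k(h_p)$. In particular,
$$\kappa_k(A,\eta)=\min_{|p|=1}\frac{S_k(h_p)}{\|h_p\|}.$$
\end{lemma}

\begin{proof}
The claim on $\PC_k$ holds because $\UC_k$ is invariant under translations and reflections of time. The claim on $\overline D$ is well known, and we recall the argument.

Let $Z$ be the set of all the integrals $\int G{\bf u}\,dt$ with ${\bf u}$ measurable and $|{\bf u}|\leq1$. It is compact and convex, and it is the sum of its stable and unstable projections $Z_s$ and $Z_u$. Its support function is $\|h_p\|$, which is positive for $p\neq0$ by the Kalman condition.

Let $v\in D$. Since $v\in\overline{\OC^+(0)}$, the stable component of $v$ lies in $Z_s$. Since $0\in\overline{\OC^+(v)}$ and $\OC^-(0)$ is a neighborhood of $0$, we have $v\in\OC^-(0)$, so the unstable component of $v$ lies in $Z_u$. Hence $D\subset Z$.

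Conversely, if a control ${\bf u}$ has compact support, then $v_{\bf u}(t)\to0$ as $t\to\pm\infty$. Thus $v_{\bf u}(0)\in\OC^+(0)\cap\OC^-(0)$, and this set is contained in $D$ by maximality. Such points are dense in $Z$, so $\overline D=Z$.
\end{proof}

\begin{remark}
\label{realize}
For a system of type $Q$, every $h_p$ belongs to $\HC(n,Q)$. Conversely, let $h\in\EC(n,Q)$. Take for $A$ the companion matrix of the equation of $h$, and for $\eta$ a cyclic vector. The resulting system is stable and of type $Q$. The map $p\mapsto h_p$ is injective, so it is onto the solution space of that equation, and $h=h_p$ for some $p$.
\end{remark}

\subsection{The part of the control set obtained with $k$ switchings}

We distinguish two cases, according to whether complex eigenvalues are allowed.

\subsubsection{The case $Q=0$}

Here a number of switchings that depends only on the dimension recovers all of $\overline D$.

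\begin{theorem}
\label{real}
For $n\geq2$ and $k\geq2$,
$$\kappa(n,k,0)=\min\left\{1,\frac{\lfloor k/2\rfloor}{\lfloor n/2\rfloor}\right\}.$$
\end{theorem}

\begin{proof}
By Rolle's theorem, a nonzero element of $\EC(d,0)$ has at most $d-1$ positive zeros. Thus any $h\in\HC(n,0)$ changes sign at most $n-1$ times on $\R$, and $h{\bf u}=|h|$ for some bang-bang ${\bf u}$ with at most $n-1$ jumps. The periodic extension of ${\bf u}|_{[-T,T)}$ lies in $\UC_n$. Letting $T\to\infty$ gives $S_n(h)=\|h\|$, and Lemma \ref{thin} yields the inequality $\geq$.

For the converse, let $m=\lfloor n/2\rfloor$, $K=2\lfloor k/2\rfloor$ and
$$h_\varepsilon(t):=\sum_{j=1}^{2m}(-1)^j\varepsilon^j\rme^{-\varepsilon^jt},\qquad t>0.$$
As before, $\|h_\varepsilon\|\to2m$ when $\varepsilon\to0$. Let ${\bf u}$ be bang-bang with at most $K$ jumps per period $T$, and put $x_j:=\int_0^\infty\varepsilon^j\rme^{-\varepsilon^jt}{\bf u}\,dt\in[-1,1]$. For $|y|<1$,
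$$x_j-y=\frac{\varepsilon^j}{1-\rme^{-\varepsilon^jT}}\int_0^T\rme^{-\varepsilon^jt}({\bf u}(t)-y)\,dt.$$
By Laguerre's rule of signs \cite[Part V]{PS}, the Laplace transform of a function has no more changes of sign than the function itself. So the sequence $x_1-y,\ldots,x_{2m}-y$ changes sign at most $K$ times. Since $K$ is even, this remains true after appending $x_{2m+1}:=x_1$, for every $y$ different from the $x_j$. Integrating in $y$ gives $\sum_{j=1}^{2m}|x_j-x_{j+1}|\leq2K$, and hence
$$\int h_\varepsilon{\bf u}\,dt=\frac12\sum_{j=1}^{2m}(-1)^j(x_j-x_{j+1})\leq K.$$
By Remark \ref{realize}, $\kappa(n,k,0)\leq K/(2m)$.
\end{proof}

\subsubsection{The case $Q\geq1$}

Together, Theorem \ref{real} and the main theorem of \cite{ADM} show that $\kappa(2,2,Q)=1$ for every $Q$. From dimension three on, the answer is the following.

\begin{theorem}
\label{main}
There is an absolute constant $c>0$ such that, for all $n\geq3$, $k\geq2$ and $Q\geq1$,
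$$1-\exp\left(-c\,\frac{k+Q}{nQ}\right)\leq\kappa(n,k,Q)\leq1-\exp\left(-16\,\frac{k+Q}{nQ}\right).$$
The second inequality remains true if the infimum is restricted to stable matrices.
\end{theorem}

\begin{proof}
Put $x:=\frac{k+Q}{nQ}=\frac1n+\frac k{nQ}$ and $\kappa:=\kappa(n,k,Q)$. We use Lemma \ref{support} and Remark \ref{realize} throughout.

\begin{itemize}
\item[\bf Step 1:] The first inequality holds with $c=1/(12C_0)$.

A compactly supported control with at most $K$ jumps is the pointwise limit of its periodic extensions, which lie in $\UC_K$. Proposition \ref{approx} therefore gives
\begin{equation}
\label{large}
\kappa(n,K,Q)\geq1-\exp\left(-\frac K{C_0nQ}\right)\qquad\mbox{for all integers }K\geq C_0nQ.
\end{equation}
If $k\geq C_0nQ$, then $x\leq2k/(nQ)$ and the claim follows from (\ref{large}). Otherwise, take $K=\lceil C_0nQ\rceil$. We have $\lfloor k/2\rfloor\geq k/3$, $\lfloor K/2\rfloor\leq C_0nQ$ and $\kappa(n,K,Q)\geq1/2$. By Lemmas \ref{thin} and \ref{BoydDoyle},
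$$\kappa\geq\max\left\{\frac k{6C_0nQ},\frac1{2n}\right\}\geq cx\geq1-\rme^{-cx}.$$

\item[\bf Step 2:] The second inequality holds.

If $n\geq4$, then $m=\lfloor n/2\rfloor$ satisfies $m-1\geq n/5$. By Proposition \ref{example}(a),
$$-\log(1-\kappa)\leq\log\frac m{m-1}+\frac{\pi k}{(m-1)Q}\leq\frac5n\left(1+\frac{\pi k}Q\right)\leq16x.$$
If $n=3$, Proposition \ref{example}(b) gives $-\log(1-\kappa)\leq\log64+\pi k/Q\leq16x$. In both cases the examples come from $\EC(n,Q)$, so they are realized by stable systems.
\end{itemize}
\end{proof}

\subsection{Periodic orbits through two given points}

We now show that the convex hull is not needed once $k$ is of order $nQ$. This gives a quantitative form of controllability inside $D$.

\begin{theorem}
\label{two}
Let $Q\geq1$ and $0<\delta\leq1/2$.
\begin{enumerate}
\item For a system of type $Q$ on $\R^n$, any two points of $(1-\delta)\overline D$ lie on the periodic orbit of one piecewise constant control with at most $C_1nQ\log(1/\delta)$ switchings per period. Here $C_1$ is an absolute constant.
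\item If $n\geq3$ and $2\leq k<\frac1{16}nQ\log(1/\delta)-Q$, then for some stable system of type $Q$ on $\R^n$ there is a point of $(1-\delta)\overline D$ that lies on no periodic orbit with at most $k$ switchings per period.
\end{enumerate}
\end{theorem}

\begin{proof}
In item 2, Theorem \ref{main} provides a stable system with $\kappa_k(A,\eta)<1-\delta$, which proves the claim. For item 1, let $v_1,v_2\in(1-\delta)\overline D$ and put $L:=\log(2/\delta)$ and $k:=\lfloor C_0nQL\rfloor$.

\begin{itemize}
\item[\bf Step 1:] For some $T>0$ there is a $T$-periodic control ${\bf u}$, with total variation at most $4k$ per period, such that $v_{\bf u}(0)=v_1$ and $v_{\bf u}(T/2)=v_2$.

Let $W$ be the set of the points $v_{\bf u}(0)$, where ${\bf u}$ is a compactly supported control with at most $k$ jumps. By Proposition \ref{approx}, the closed convex hull of $W$ contains $(1-\delta/2)\overline D$. Since $0\in\inner\overline D$, the pair $(v_1,v_2)$ is interior to the convex hull of finitely many points of $W\times W$.

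Let $(w_1,w_2)$ be one of these points, given by controls ${\bf u}_1$ and ${\bf u}_2$. For large $T$, the function
$${\bf u}(t)=\sum_{i\in\Z}\left[{\bf u}_1(t-iT)+{\bf u}_2(t-iT-T/2)\right]$$
is a $T$-periodic control with variation at most $4k$ per period. Since $G$ is integrable, $(v_{\bf u}(0),v_{\bf u}(T/2))\to(w_1,w_2)$ as $T\to\infty$. For one large $T$, the pair $(v_1,v_2)$ is thus a convex combination of the perturbed points. The same combination of the controls proves the claim.

\item[\bf Step 2:] The control in Step 1 can be chosen with at most $2k+4n+2$ jumps per period.

This is a standard extreme point argument. Fix $T$, and view each control as a function on the circle $\R/T\Z$, divided into maximal arcs of constancy. Call an arc free if the value on it lies in $(-1,1)$. Among the controls that satisfy Step 1, choose one that minimizes the number of arcs plus the number of free arcs.

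Suppose that there are more than $2n+1$ free arcs. The pair $(v_{\bf u}(0),v_{\bf u}(T/2))$ is an affine function of the values on them. So is the total variation, as long as adjacent values keep their order. Hence some nonzero direction of change of the free values preserves these $2n+1$ quantities. Follow it until a free value reaches $\pm1$ or two adjacent values meet. The new control still satisfies Step 1, which contradicts minimality.

Thus at most $4n+2$ jumps are adjacent to a free arc. All the other jumps have size $2$, so there are at most $2k$ of them.
\end{itemize}

Since $1\leq L\leq2\log(1/\delta)$, item 1 follows.
\end{proof}

\section{Remarks on continuity and on the limiting regimes}

Let us first fix $k$ and let the damping become weak. Lemma \ref{BoydDoyle} holds for every $Q$, while $r\to1$ in Proposition \ref{example} as $Q\to\infty$. We obtain:

\begin{proposition}
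For every $n\geq4$ and $k\geq2$,
$$\frac1{2n}\leq\inf_{Q\geq0}\kappa(n,k,Q)\leq\frac1{\lfloor n/2\rfloor}.$$
\end{proposition}

Thus, without a restriction on the eigenvalues, no fixed number of switchings improves the worst ratio given by two switchings by a factor larger than five. For real eigenvalues, in contrast, $n$ switchings give all of $\overline D$.

Let us now fix $n\geq3$ and $Q\geq1$ and let $k$ grow. Theorem \ref{main} exhibits three regimes. The worst ratio is of order $1/n$ for $k\leq Q$, and of order $k/(nQ)$ for $Q\leq k\leq nQ$. For $k\geq nQ$, its distance to $1$ decays exponentially in $k/(nQ)$, but never vanishes.

\begin{remark}
The examples do not rely on any resonance. The map $(A,\eta)\mapsto G\in L^1$ is continuous on the set of hyperbolic systems, and $S_k$ is $1$-Lipschitz on $L^1$. By Lemma \ref{support}, $\kappa_k(A,\eta)$ is continuous where the Kalman condition holds. Hence any strict upper bound for $\kappa_k$ that holds for one of our examples also holds on an open set of systems.
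\end{remark}

\begin{remark}
We have not determined the best constants in Theorem \ref{main}, nor the sharp behavior for $0<Q<1$. In that range, the first inequality of Theorem \ref{main} and item 1 of Theorem \ref{two} apply with $Q$ replaced by $1$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ADM} V. Ayala, A. Da Silva and E. Mamani, {\it Control sets of linear control systems on $\R^2$. The complex case}, arXiv:2205.01808 (2022).

\bibitem{ADR} V. Ayala, A. Da Silva and A. F. P. Rojas, {\it Control sets of linear control systems on $\R^2$. The real case}, arXiv:2402.18269 (2024).

\bibitem{BD} S. Boyd and J. Doyle, {\it Comparison of peak and RMS gains for discrete-time systems}, Systems Control Lett. 9 (1987), 1--6.

\bibitem{CF} T. Chaffey and F. Forni, {\it Amplitude response and square wave describing functions}, arXiv:2412.01579 (2024).

\bibitem{CK} F. Colonius and W. Kliemann, {\it The Dynamics of Control}, Birkh\"auser, 2000.

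\bibitem{DOM} O. Dalin, A. Ovseevich and M. Margaliot, {\it On the asymptotic switching density in time-optimal control of linear systems}, arXiv:2609.07431 (2026).

\bibitem{Duren} P. L. Duren, {\it Univalent Functions}, Springer, 1983.

\bibitem{Feldbaum} A. A. Feldbaum, {\it Optimal processes in automatic control systems} (Russian), Avtomat. i Telemekh. 14 (1953), 712--728.

\bibitem{GCP} K. Glover, R. F. Curtain and J. R. Partington, {\it Realisation and approximation of linear infinite-dimensional systems with error bounds}, SIAM J. Control Optim. 26 (1988), 863--898.

\bibitem{HLQ} T. Hu, Z. Lin and L. Qiu, {\it An explicit description of null controllable regions of linear systems with saturating actuators}, Systems Control Lett. 47 (2002), 65--78.

\bibitem{PS} G. P\'olya and G. Szeg\H{o}, {\it Problems and Theorems in Analysis II}, Springer, 1976.

\bibitem{PGH} A. Ponomarev, L. Gr\"oll and V. Hagenmeyer, {\it Period-aware asymptotic gain with application to a periodically forced synchronization circuit}, arXiv:2603.24600 (2026).

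\bibitem{Voorhoeve} M. Voorhoeve, {\it On the oscillation of exponential polynomials}, Math. Z. 151 (1976), 277--294.

\end{thebibliography}

\end{document}
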